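# Distributed $\ell_0$-Constrained Quantile Regression Below the True Sparsity: Forwarding Raw Observations Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $\ell_0$ constraint allows an analyst to prescribe the number $s$ of predictors in a quantile regression. When $s$ is well above the true sparsity, a few exchanges of gradients are known to recover the accuracy of the pooled sample. We show that the situation is completely different when $s$ is half the true sparsity. Suppose that $N$ observations with $d$ predictors are stored $n$ to a machine, and that at most $B$ bits cross each cut of the ordered list of machines. For $s\gtrsim\log^3(Nd)$, the minimax excess check loss is $\sqrt{s/\min\{N,n+B/d\}}$, capped at one, up to logarithmic factors. Thus, no amount of interaction or local computation improves on forwarding raw observations, even if the design is Gaussian and the true coefficients are known. The result also determines the memory required by multi-pass streaming algorithms. For fixed $s$, we further treat every non-affine convex loss $\rho$ of polynomial growth. Pooled accuracy then costs $\min\{nd,d^{\min(s,\deg\rho)}\}$ bits per machine up to logarithmic factors, where $\deg\rho=\infty$ if $\rho$ is not a polynomial.

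**Keywords:** communication complexity; distributed estimation; $\ell_0$ constraint; minimax rate; quantile regression

**MSC:** 62C20; 62J05; 68Q11

## 1. Introduction

The size of a regression model is often dictated by its use. A laboratory may be able to assay only a fixed number of genes, although many more affect the response. The object of interest is then the best predictor of the prescribed size, and the natural estimator minimizes the empirical loss under an $\ell_0$ constraint.

Quantile regression [1] is attractive in such problems because it tolerates outliers and heterogeneous noise. Its $\ell_0$-constrained version was studied in [2]. Zhao and Lian [3] developed a distributed estimator by combining iterative hard thresholding (IHT) with the surrogate loss of [4]. They motivate the constraint by the freedom to prescribe the model size, and their experiments include budgets of 10 and 30 predictors when 50 are active. Their theorem, however, requires the budget to be at least a constant multiple of the true sparsity.

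### *Literature Review on Distributed Estimation and Our Contribution*

When the target is the true sparse parameter, messages of $O(d)$ numbers per stage attain the pooled rate under suitable conditions [3–6]. The lower bounds for sparse regression in [7–9] are accordingly at most of order $d$ bits per machine.

Larger lower bounds for interactive protocols were obtained by Dagan and Shamir [10], whose work is the closest to ours. They show that locating a weak correlation among $k$ candidate subsets essentially requires testing the candidates separately. This result assumes $n\ge k^6$, so the bound is far below the size of the local data, and they leave the remaining regimes open. Memory bounds comparable to the size of a sufficient sample are known for parity learning [11]. They were recently extended to many passes [12] and sharpened for noisy labels [13]. These results concern parity problems and do not cover regression with a well-conditioned Gaussian design. We therefore ask the following question:

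> How much communication does $\ell_0$-constrained quantile regression need when the prescribed number of predictors is smaller than the true one?

We give two answers, both sharp up to logarithmic factors. Theorem 1 shows that $B$ bits are worth only about $B/d$ observations, even when the budget applies separately to each cut between machines. Theorem 2 treats every fixed $s$ and shows that the loss enters the rate only through its degree as a polynomial. To our knowledge, neither rate was previously known.

Several ideas in the proofs come from elsewhere. The hard distributions for Theorem 1 are modeled on continuous learning with errors [14], and we truncate their likelihood ratios as in the low-degree method [15]. The argument that predictable frequencies lie near a small subspace is in the spirit of Chang's lemma [16]. Controlling high degrees through a product structure was suggested by [17]. The main new steps are Lemmas A5 and A6. Theorem 2 uses the Hellinger decomposition of [8,18] and a sub-Gaussian information bound as in [19].

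Section 2 describes the problem and the protocols. Section 3 states the results, Section 4 applies them to existing types of algorithms, and Section 5 concludes. The proofs are given in Appendices A and B.

## 2. Background and Methodology

### *2.1. Quantile Regression with a Prescribed Number of Predictors*

Fix $\tau\in(0,1)$. We observe $N$ independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$ satisfying

$$y=x^{\mathrm T}\theta_0+\epsilon,\qquad P(\epsilon\le0\mid x)=\tau. \tag{1}$$

The check loss is $\rho_\tau(t)=t(\tau-I\{t\le0\})$. For a loss $\rho$, define

$$\mathcal L(\theta)=E[\rho(y-x^{\mathrm T}\theta)-\rho(y)],\qquad \Theta_s=\{\theta:\|\theta\|_0\le s,\ \|\theta\|\le1\}.$$

When $\theta_0$ has more than $s$ nonzero entries, the target is a minimizer of $\mathcal L$ over $\Theta_s$. It need not be unique, so we measure accuracy by the excess risk

$$\mathcal E(\theta)=\mathcal L(\theta)-\min_{\theta'\in\Theta_s}\mathcal L(\theta').$$

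Throughout, $L=\log(Nd)$.

### *2.2. Distributed Estimation*

Machines $1,\dots,m$ hold $n$ observations each, so $N=mn$. They share a random seed and have unlimited computing power. At the end, machine 1 outputs $\widehat\theta\in\Theta_s$ using its own data and all the bits it has received. We use two measures of communication.

* **Total cost.** The machines write bits on a public board, whose contents determine the next writer. The total cost is the largest possible number of bits written.
* **Width.** The machines follow a fixed, arbitrarily long schedule of one-bit transmissions between pairs of machines. Each bit may depend on everything its sender knows. The width is the maximum over $j$ of the number of transmissions between $\{1,\dots,j\}$ and $\{j+1,\dots,m\}$.

**Remark 1.** *A protocol of total cost $B$ can be run with width $2B$, by making one sweep in each direction along the machines for every bit on the board. A protocol of width $B$ may use about $mB$ bits altogether. Lower bounds in terms of width are therefore stronger.*

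Our benchmark is the following procedure.

---

**Algorithm 1** FORWARDING RAW OBSERVATIONS

**Input:** model size $s$, bit budget $B$

1. Machines $2,\dots,m$ clip their observations and round each entry to $O(L)$ bits.
2. They send machine 1 as many observations as fit into $B$ bits in total.
3. Machine 1 minimizes the empirical loss of all the observations it now holds over $\Theta_s$.

**Output:** the minimizer $\widehat\theta$

---

## 3. Main Results

Let $f(\cdot\mid x)$ be the conditional density of $\epsilon$, and put $H(\theta)=E[f(x^{\mathrm T}\theta\mid x)xx^{\mathrm T}]$. Let $\mathcal P$ be the class of distributions that satisfy (1) with $\|\theta_0\|_0\le2s$ and $\|\theta_0\|\le1$, together with the following assumptions.

(A1) $C_1\le a^{\mathrm T}H(\theta)a\le C_2$ for all $4s$-sparse $a$ and $\theta$ with $\|a\|=1$ and $\|\theta\|\le1$.

(A2) $Ee^{tx_j}\le e^{C_3t^2}$ for all $j$ and all $t\in\mathbb R$.

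These are the assumptions of [3], except that (A1) is imposed only at sparse $\theta$. In Theorem 2, where the loss may grow faster than linearly, we add a tail condition to the definition of $\mathcal P$.

(A3) $P(|\epsilon|>t)\le C_4e^{-t^2/C_4}$ for all $t>0$.

We fix $C_1$ sufficiently small and $C_2,C_3,C_4$ sufficiently large, depending on $\tau$. Generic positive constants $c,C$ may depend on these quantities.

Let $\mathcal R^{\rm w}(B)$ be the infimum of all $\varepsilon$ for which some protocol of width at most $B$ satisfies $P(\mathcal E(\widehat\theta)\le\varepsilon)\ge3/4$ for every $P\in\mathcal P$. Define $\mathcal R^{\rm t}(B)$ in the same way using total cost.

**Theorem 1.** *Let $\rho=\rho_\tau$, $d\ge4s$ and $s\ge CL^3$. For all $m,n\ge1$ and $B\ge0$, with $N_B=\min\{N,\,n+B/d\}$,*

$$\frac{c}{L^{6}}\min\Big\{1,\sqrt{\frac{s}{N_B}}\Big\}\ \le\ \mathcal R^{\rm w}(B)\ \le\ CL\min\Big\{1,\sqrt{\frac{s}{N_B}}\Big\}.$$

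*The same bounds hold for $\mathcal R^{\rm t}(B)$. Algorithm 1 attains the error $CL\sqrt{s/N_B}$. The lower bound holds on a subfamily of $\mathcal P$ with a single known $\theta_0$, a single known Gaussian design, and infinitely differentiable conditional densities.*

**Remark 2.** *Once $m$ exceeds a suitable power of $L$, pooled accuracy requires width $Nd$ up to logarithmic factors. This is the size of the whole data set. The cause is the prescribed model size. If any vector in the $\ell_1$ ball of radius $\sqrt s$ may be returned, one pass of stochastic mirror descent [20] competes with $\Theta_s$ at rate $L\sqrt{s/N}$ while carrying only $O(d)$ numbers.*

The next theorem covers small budgets and identifies the role of the loss. Set $\deg\rho=\infty$ if $\rho$ is not a polynomial.

**Theorem 2.** *Fix $s\ge1$ and a convex, non-affine loss $\rho$ of at most polynomial growth. Put*

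$$q=\min\{s,\deg\rho\},\qquad N_{B,q}=\min\Big\{N,\ n+\frac Bd+\frac{nB}{d^{\,q}}\Big\}.$$

*With constants that also depend on $s$ and $\rho$, for all $d\ge C$, $m,n\ge1$ and $B\ge0$,*

$$\frac{c}{\sqrt{L\,N_{B,q}}}\ \le\ \mathcal R^{\rm t}(B)\ \le\ \frac{L^{C}}{\sqrt{N_{B,q}}}.$$

**Remark 3.** *When $m$ exceeds a suitable power of $L$, pooled accuracy therefore costs $\min\{nd,d^q\}$ bits per machine up to logarithmic factors. For least squares, $q\le2$. For the check, Huber, expectile and log-cosh losses, $q=s$, so one must either transmit the data or pay for every subset separately. The exponent $q$ stays bounded as $s$ increases if and only if the loss is a polynomial.*

## 4. Illustrations

Our results concern all protocols, so we illustrate them by consequences rather than simulations. The conditions of Theorem 1 are assumed throughout this section.

### *4.1. Convergence of Multi-Stage and Streaming Algorithms*

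Each stage of the algorithm in [3] broadcasts a parameter and sums the local subgradients. If the sum is accumulated along the machines using $O(L)$-bit numbers, then $T$ stages have width $O(TdL)$. The worst-case excess risk of any such method is thus at least

$$cL^{-6}\min\Big\{1,\sqrt{s/(n+TL)}\Big\}.$$

A stage that visits all $N$ observations is worth only a polylogarithmic number of additional observations on machine 1. Smoothing the loss, or replacing IHT by exact minimization, does not change this bound.

A streaming algorithm that makes $T$ passes in a fixed order and retains $B_0$ bits between observations is a protocol with $n=1$ and width at most $2TB_0$. To reach excess risk $\varepsilon<cL^{-6}$, it needs

$$TB_0\ \ge\ \frac{c\,sd}{L^{12}\varepsilon^{2}}.$$

Storing the first $CsL/\varepsilon^2$ observations matches this bound up to logarithmic factors. Even polynomially many additional observations cannot substitute for memory.

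### *4.2. Variable Identification Performance*

Each distribution in the proof of Theorem 1 has a distinguished set $S$ of $s$ predictors. Every nearly optimal model contains at least $15/16$ of $S$. If $N\ge CL^{14}(n+s+B/d)$, the pooled estimator selects that much of $S$ with probability at least $3/4$. A protocol of width $B$ does so with probability at most $0.1$, on average over $S$.

## 5. Conclusions

We have determined, up to logarithmic factors, the accuracy available to distributed $\ell_0$-constrained quantile regression when the true model can be twice the prescribed size. Some relation between the budget and the true sparsity, such as the one assumed in [3], is indispensable for communication efficiency.

The results have limitations. They are worst-case statements, and the hard distributions have many almost equally good subsets. The logarithmic factors are not optimized, and Algorithm 1 is not computationally efficient. For budgets that grow more slowly than $L^3$, we do not determine the rate. For fixed budgets, we determine it under total cost but not under width.

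## Appendix A. Proof of Theorem 1

We use the contraction inequality, Gaussian concentration and the variational formula for relative entropy [21], along with two further standard results.

* **Matrix Chernoff bounds [22].** Let $X_t$ be independent positive semidefinite $v\times v$ matrices with $\|X_t\|\le R$ and $\sum_tEX_t=\mu I$. Then $P(\lambda_{\min}(\sum X_t)\le\mu/2)\le ve^{-\mu/(8R)}$. Also, $P(\|\sum X_t\|\ge a)\le v2^{-a/R}$ for $a\ge6\mu$.
* **Bonami's inequality [23].** A polynomial $F$ of degree at most $k$ in independent uniform signs satisfies $\|F\|_p\le(p-1)^{k/2}\|F\|_2$ for $p\ge2$.

### *A.1. The Upper Bound*

With probability at least $0.99$, all predictor entries are bounded by $R=C\sqrt L$. On this event, $|x^{\mathrm T}\theta|\le\sqrt sR$ for all observations and all $\theta\in\Theta_s$. Clipping $y$ at $\pm\sqrt sR$ then leaves $\rho_\tau(y-x^{\mathrm T}\theta)-\rho_\tau(y)$ unchanged. Rounding to precision $1/(Nd)$ changes it by at most $C/N$.

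An observation therefore costs $CdL$ bits, and machine 1 obtains $N'\ge cN_B/L$ observations. Symmetrization, contraction and (A2) bound the expected uniform deviation of their unrounded empirical risk on $\Theta_s$ by

$$C\sqrt s\,E\Big\|\frac1{N'}\sum_{i\le N'}\varepsilon_ix_i\Big\|_\infty\le C\sqrt{\frac{s\log d}{N'}},$$

where the $\varepsilon_i$ are independent signs. Markov's inequality gives the error $CL\sqrt{s/N_B}$. Finally, the zero vector has $\mathcal E(0)\le\mathcal L(0)-\mathcal L(\theta_0)\le C_2/2$ by (A1).

### *A.2. The Hard Distributions*

We first define a reference law $P_0$. Let $x_1,\dots,x_{2s},w_{2s+1},\dots,w_d$ be independent standard normal variables, and set

$$\theta_0=\frac{\mathbf 1_{\{1,\dots,2s\}}}{\sqrt{2s}},\qquad \zeta=x^{\mathrm T}\theta_0,\qquad x_j=w_j+\frac{\zeta}{\sqrt s}\quad(j>2s).$$

Let $\epsilon$ be independent of $x$, with the unit-variance normal density $f_0$ whose $\tau$-quantile is zero. Write $\mathcal L_0$ for the risk under $P_0$. For an $s$-element set $S\subset\{2s+1,\dots,d\}$, put $u_S=\mathbf 1_S/(2\sqrt s)$. Then

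$$x^{\mathrm T}(u_S-\theta_0)=\frac1{2\sqrt s}\sum_{j\in S}w_j-\frac\zeta2. \tag{2}$$

**Lemma A1.**

*(i) For $4s$-sparse $a$, the standard deviation of $a^{\mathrm T}x$ lies in $[\|a\|/3,3\|a\|]$.*

*(ii) The design satisfies (A2). Any joint density of $(x,\epsilon)$ that lies pointwise between $1/2$ and $3/2$ times the density under $P_0$ satisfies (A1) and (A3).*

*(iii) For every convex $\rho$ of at most polynomial growth, each $u_S$ minimizes $\mathcal L_0$ over $\Theta_s$.*

**Proof.** (i) Let $\kappa=s^{-1/2}\sum_{j>2s}a_j$. The standard deviation equals $\|a+\kappa\theta_0\|$. Moreover, $|\kappa|\le2\|(a_j)_{j>2s}\|\le2\min\{\|a\|,\|a+\kappa\theta_0\|\}$. The triangle inequality gives both bounds.

(ii) Conditions (A2) and (A3) are immediate. For $a,\theta$ as in (A1), the quantity $a^{\mathrm T}H(\theta)a$ is between $1/2$ and $3/2$ times $E_0[f_0(x^{\mathrm T}\theta)(a^{\mathrm T}x)^2]$. By (i), this expectation is at most $9\|f_0\|_\infty$. It is bounded below because $|a^{\mathrm T}x|\ge1/10$ and $|x^{\mathrm T}\theta|\le6$ hold together with probability at least $1/2$.

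(iii) The risk depends on $\theta$ only through the standard deviation of the centered normal variable $x^{\mathrm T}(\theta-\theta_0)$. It is a convex and even function of that scale, hence nondecreasing on $[0,\infty)$. Given $ts$ of the first $2s$ predictors and $(1-t)s$ of the others, the reciprocal of the conditional variance of $\zeta$ is

$$(1-t/2)^{-1}+1-t\le2\qquad(0\le t\le1).$$

Thus $\operatorname{Var}(x^{\mathrm T}(\theta-\theta_0))\ge1/2$ on $\Theta_s$. By (2), equality holds at $u_S$. □

Choose $s$ disjoint groups of indices above $2s$, each of the even size $g=2\lfloor(d-2s)/(2s)\rfloor$. Put $D=gs/2$, so that $D\ge\max\{s,d/8\}$. For the rest of this appendix, $S$ contains one uniformly chosen index from each group, independently across groups. We write $w\in\mathbb R^{2D}$ for the $w$-coordinates in the groups.

Fix a nonzero smooth function $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$. For $\xi\ge1$, put

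$$\psi(e)=-c_\tau\xi^{-2}\chi(e)\exp(-\mathrm i\xi e),$$

where $c_\tau>0$ is small enough that $|\psi''|\le f_0$ for all $\xi\ge1$. For $0<\alpha\le1/4$, let $P_S$ have the same design and the same $\theta_0$ as $P_0$, with conditional error density

$$f_S(e\mid x)=f_0(e)+2\alpha\operatorname{Re}\big[\psi''(e)\exp\{\mathrm i\xi x^{\mathrm T}(u_S-\theta_0)\}\big].$$

The function $\psi''$ vanishes on the negative half-line and integrates to zero. Hence $f_S$ is a density with $\tau$-quantile zero, and $P_S\in\mathcal P$ by Lemma A1.

**Lemma A2.** *Let $\xi\ge C$. Under $P_S$, every $\theta\in\Theta_s$ with $\mathcal E(\theta)<c\alpha/\xi^2$ satisfies $|\operatorname{supp}\theta\cap S|\ge15s/16$.*

**Proof.** Two integrations by parts give $\int\rho_\tau(e-t)\psi''(e)\,de=\psi(t)$. Up to an additive constant, the risk under $P_S$ is therefore

$$\mathcal L_0(\theta)-2c_\tau\alpha\xi^{-2}E[\chi(V_1)\cos(\xi V_2)],\qquad V_1=x^{\mathrm T}(\theta-\theta_0),\quad V_2=x^{\mathrm T}(\theta-u_S).$$

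At $\theta=u_S$, the expectation equals the constant $\chi_0=E\chi(N(0,1/2))>0$.

Suppose that more than $s/16$ elements of $S$ are missing from $\operatorname{supp}\theta$. Then $\|\theta-u_S\|>1/8$, so $V_2$ has standard deviation at least $1/24$. Write $V_1=\beta V_2+V'$ with $V'$ independent of $V_2$. Given $V'$, the product of $v\mapsto\chi(\beta v+V')$ and the density of $V_2$ has total variation at most $C$. Integration by parts bounds the expectation by $C/\xi\le\chi_0/2$. Lemma A1(iii) now gives $\mathcal E(\theta)\ge c_\tau\chi_0\alpha/\xi^2$. □

For $v\in\mathbb R^{2D}$, define

$$e_S(v)=\exp\Big(\frac{\mathrm i\xi}{2\sqrt s}\sum_{j\in S}v_j\Big),\qquad \varphi(v)=E_S\,e_S(v).$$

By (2), the likelihood ratio of one observation is

$$\frac{dP_S}{dP_0}=1+\alpha\phi\,e_S(w)+\alpha\bar\phi\,e_S(-w),\qquad \phi=\frac{\psi''(\epsilon)\exp(-\mathrm i\xi\zeta/2)}{f_0(\epsilon)}. \tag{3}$$

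Here $|\phi|\le1$ and $E_0[\phi\mid x]=0$, and $\phi$ does not depend on $S$.

### *A.3. What a Short Message Can Predict*

**Lemma A3.** *There is an absolute constant $c_0\in(0,1]$ such that, for $G\sim N(\mu,tI_{2D})$ with any $\mu$ and any $t>0$,*

$$P\big(|\varphi(G)|>\exp(-c_0\min\{s,\xi^2t\})\big)\le e^{-2D}.$$

**Proof.** Pair the indices within each group. For the $l$th pair $\{j,j'\}$, put $\omega_l=\xi(G_j-G_{j'})/(4\sqrt s)$. The function $\varphi$ is a product over groups. Each factor has modulus at most the average of $|\cos\omega_l|$ over the $D/s$ pairs in its group. Since $|\cos\omega|\le1-\frac12\sin^2\omega$,

$$|\varphi(G)|\le\exp\Big(-\frac{s}{2D}\sum_{l=1}^D\sin^2\omega_l\Big).$$

The $\omega_l$ are independent normal variables with variance $\varsigma^2=\xi^2t/(8s)$. Their densities modulo $\pi$ are bounded by $C/\min\{1,\varsigma\}$. Hence $P(|\sin\omega_l|\le a\min\{1,\varsigma\})\le Ca$. For a small absolute constant $a$, the probability that at least $D/2$ of these events occur is at most $2^D(Ca)^{D/2}\le e^{-2D}$. Otherwise the sum is at least $Da^2\min\{1,\varsigma^2\}/2$. Take $c_0=a^2/32$. □

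Let $\Sigma_k$ be the set of vectors in $\{-1,0,1\}^N$ with exactly $k$ nonzero entries. The next proof uses leverage-score sampling [24].

**Lemma A4.** *Let $V\subset\mathbb R^N$ be a subspace of dimension at most $r$, where $r\ge1$, and let $\delta=\sqrt{k/L}$. At most $[C(rL+k)/k]^k$ elements of $\Sigma_k$ lie within distance $\delta$ of $V$.*

**Proof.** Call this set $\mathcal S$. We may assume that $\mathcal S$ is nonempty and $V\ne\{0\}$. Let $P_V$ be the orthogonal projection onto $V$, and write $z^\perp=z-P_Vz$. Draw $J=\lceil8rL\rceil$ independent indices $i_t$ with probabilities $p_i=(P_V)_{ii}/\dim V$. Define the seminorm

$$\|z\|_*^2=\frac1J\sum_{t=1}^J\frac{z_{i_t}^2}{p_{i_t}}.$$

By the matrix Chernoff bound, $\|z\|_*^2\ge\|z\|^2/2$ for all $z\in V$, except with probability at most $Ne^{-L}\le1/4$. Also, $E\|z\|_*^2\le\|z\|^2$ for every $z$. Thus the average of $\|\sigma^\perp\|_*^2$ over $\mathcal S$ is at most $2\delta^2$ with probability at least $1/2$. Fix indices with both properties.

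At least half of the elements of $\mathcal S$ satisfy $\|\sigma^\perp\|_*\le2\delta$. If two of these agree at the sampled indices, their difference $z$ has $\|z\|_*=0$. Consequently,

$$\|z\|^2\le2\|P_Vz\|_*^2+\|z^\perp\|^2=2\|z^\perp\|_*^2+\|z^\perp\|^2\le36\delta^2.$$

The two vectors then differ in at most $36k/L$ positions. Each restriction to the sampled indices is therefore shared by at most $(2N+1)^{36k/L}\le e^{36k}$ such vectors. The number of possible restrictions is at most $2^k\binom{J+k}{k}\le[2e(J+k)/k]^k$. □

In Lemmas A5 and A6, expectations and norms refer to a sample from $P_0^N$ and an independent $S$. Let $W$ be the $N\times2D$ standard Gaussian matrix whose rows are the vectors $w$.

**Lemma A5.** *Let $\Pi$ be a function of the sample with at most $2^b$ values. Let $p\ge2$ be even and $k\ge1$, with $pkL\le c_0s$ and $pL^2\le c_0\xi^2$. Suppose that*

$$F=\sum_{\sigma\in\Sigma_k}a_\sigma\,e_S(W^{\mathrm T}\sigma),$$

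*where the $a_\sigma$ are functions of the sample with $|a_\sigma|\le1$. Then*

$$\big\|E[F\mid\Pi,S]\big\|_p\le\Big(\frac{Cp\,\{L(b/d+1)+k\}}{k}\Big)^{k/2}.$$

**Proof.** Assume $k\le N$, since otherwise $F=0$. Put $M=|\Sigma_k|\le e^{kL}$, $\eta=e^{-pkL}$ and $\delta^2=k/L$. Then $M^p\le1/\eta\le e^D$.

For each value $z$ of $\Pi$ with positive probability, let $\nu_z$ be the law of $W^{\mathrm T}\sigma$ given $\Pi=z$, where $\sigma$ is independent and uniform on $\Sigma_k$. Define the nonrandom set

$$\mathcal H_z=\Big\{v:\int|\varphi(v-v')|\,\nu_z(dv')>2\eta\Big\}.$$

Let $G\sim N(\mu,tI)$ with $t\ge\delta^2$. Lemma A3 gives $P(|\varphi(G-v')|>\eta)\le e^{-2D}$ for each $v'$. If $G\in\mathcal H_z$, then $\nu_z\{v':|\varphi(G-v')|>\eta\}>\eta$. Fubini's theorem and Markov's inequality yield

$$P(G\in\mathcal H_z)\le e^{-2D}/\eta\le e^{-D}. \tag{4}$$

Call $\sigma$ *heavy* if $W^{\mathrm T}\sigma\in\mathcal H_\Pi$, and *light* otherwise. Split $F=F^{\rm light}+F^{\rm heavy}$ accordingly.

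*Step 1: the light terms.* Expand the square using two independent samples conditioned on $\Pi=z$, with matrices $W$ and $W'$. This gives

$$E_S\big|E[F^{\rm light}\mid\Pi=z,S]\big|^2\le E\sum_{\sigma\text{ light}}\ \sum_{\sigma'\in\Sigma_k}\big|\varphi(W^{\mathrm T}\sigma-W'^{\mathrm T}\sigma')\big|\le2M^2\eta.$$

Since $|F^{\rm light}|\le M$, it follows that $\|E[F^{\rm light}\mid\Pi,S]\|_p^p\le2M^p\eta\le2$.

*Step 2: the number of heavy terms.* Put $r=\lceil2b/D\rceil+2$. Consider a fixed sequence $\sigma_1,\dots,\sigma_r\in\Sigma_k$ in which each vector is at distance greater than $\delta$ from the span of its predecessors. Given the earlier images under $W^{\mathrm T}$, each $W^{\mathrm T}\sigma_l$ is normal with covariance $tI$ for some $t\ge\delta^2$. By (4), all the images lie in a fixed $\mathcal H_z$ with probability at most $e^{-rD}$.

A union bound over $z$ and the sequence shows that such a sequence of heavy vectors exists with probability at most $2^bM^re^{-rD}\le e^{-D}$. When none exists, greedy selection places all heavy vectors within distance $\delta$ of a subspace of dimension less than $r$. By Lemma A4, their number is then at most

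$$M_0=[C(rL+k)/k]^k.$$

*Step 3: near independence of the phases.* An integer vector $v$ satisfies $\|v\|^2\ge\|v\|_1$, and at most $(2N)^l$ integer vectors have $\|v\|_1=l$. By Lemma A3 and a union bound, except with probability $e^{-D}$ we have $|\varphi(W^{\mathrm T}v)|\le e^{-L\|v\|_1}$ for all $v\in\mathbb Z^N$ with $\|v\|_1\le pk$. Since $e^L\ge4N$, this implies

$$\sum_{v\in\mathbb Z^N:\ \|v\|_1\le pk}|\varphi(W^{\mathrm T}v)|\le2. \tag{5}$$

*Step 4: the heavy terms.* Fix a sample outside the two exceptional events. Let $Q(\vartheta)=\sum_{\sigma\text{ heavy}}a_\sigma e^{\mathrm i\sigma^{\mathrm T}\vartheta}$ on the $N$-dimensional torus. Then $|Q|^p$ is a nonnegative trigonometric polynomial whose frequencies satisfy $\|v\|_1\le pk$. Its Fourier coefficients $\beta_v$ therefore obey $|\beta_v|\le\beta_0$. By (5),

$$E_S|F^{\rm heavy}|^p=\sum_v\beta_v\varphi(W^{\mathrm T}v)\le2\beta_0.$$

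The constant term $\beta_0$ is at most the number of heavy $p$-tuples with $\sigma_1+\dots+\sigma_{p/2}=\sigma_{p/2+1}+\dots+\sigma_p$. In such a tuple, every index belongs to an even number of the supports. With independent signs $\varepsilon_i$, Bonami's inequality gives

$$\beta_0\le E_\varepsilon\Big(\sum_{\sigma\text{ heavy}}\ \prod_{i\in\operatorname{supp}\sigma}\varepsilon_i\Big)^p\le(p^k2^kM_0)^{p/2},$$

because at most $2^k$ vectors share a support. The exceptional samples contribute at most $2e^{-D}M^p\le2$ to $E|F^{\rm heavy}|^p$. Conditional expectation contracts $p$-norms, so combining this bound with Step 1 and using $D\ge d/8$ proves the lemma. □

### *A.4. From One Message to an Arbitrary Protocol*

Put $h=\lceil\log_2m\rceil$ and $p=2h+4$, so that $p\le5L$. For sufficiently large constants $C_5$ and $C_6$, choose

$$\xi^2=C_5L^3,\qquad \Lambda=\frac{c_0s}{500L^3},\qquad K=\lceil9p\Lambda\rceil,\qquad \alpha^2=\frac{\Lambda}{C_6\,p\,\{n+L(B/d+1)+K\}}. \tag{6}$$

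The assumption $s\ge CL^3$ ensures $\Lambda\ge1$. We also have $2pKL\le c_0s$ and $\alpha\le1/4$.

**Lemma A6.** *Draw $S$ uniformly and then draw the sample from $P_S^N$. Suppose that a protocol of width $B$ outputs a set $\widehat S$ with one index in each group. Then $P(|\widehat S\cap S|\ge7s/8)\le0.1$.*

**Proof.** It suffices to treat a fixed random seed. Add a machine 0 without data, and let machine 1 send it $\widehat S$ at the end, using at most $d$ bits. For an interval $I\subset\{1,\dots,m\}$, let $\Pi_I$ list the transmitted bits with exactly one endpoint in $I$. This list has length at most $2B+d$.

*Step 1: factorization.* Given a candidate value $z$ of $\Pi_I$, the machines in $I$ can run the protocol with the incoming bits prescribed by $z$ and check their outgoing bits against $z$. The other machines can do the same. By induction over the schedule, $\Pi_I=z$ exactly when both checks succeed. Hence the data inside and outside $I$ are independent given $\Pi_I$. Moreover, $\Pi_I$ and the outside data determine all messages between outside machines.

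Let $I_1,I_2$ be disjoint intervals, and let $F_a$ be a bounded function of $S$ and the data in $I_a$. Condition first on $S$, $\Pi_{I_1}$ and the data outside $I_1$, and then repeat with $I_2$. This gives

$$E[F_1F_2\mid\Pi_{I_1},\Pi_{I_2},S]=E[F_1\mid\Pi_{I_1},S]\;E[F_2\mid\Pi_{I_2},S]. \tag{7}$$

*Step 2: truncation.* Let $Z_I$ be the product of the likelihood ratios (3) over the observations in $I$. Let $Z_I^{\le K}$ retain the terms of degree at most $K$ in $\alpha$. Both are real and have mean one. Define

$$R_I=E[Z_I\mid\Pi_I,S]\ge0,\qquad Y_I=E[Z_I^{\le K}\mid\Pi_I,S],\qquad \Delta_I=E|R_I-Y_I|.$$

Any subsum of the degree-$k$ terms of $Z_I$ has the form $\alpha^kF$ with $F$ as in Lemma A5. By (6),

$$\|E[\alpha^kF\mid\Pi_I,S]\|_p\le(\Lambda/k)^{k/2}\qquad(1\le k\le2K). \tag{8}$$

Since $(\Lambda/k)^{k/2}\le2^{-k}e^\Lambda$ and $K\ge e^2\Lambda$, we obtain

$$\|Y_I\|_p\le A:=2e^{\Lambda},\qquad \sum_{k>K}(\Lambda/k)^{k/2}\le e^{-K}. \tag{9}$$

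If $I$ is a single machine, independence of its observations bounds the second moment of the degree-$k$ part of $Z_I$ by $\binom nk(2\alpha)^{2k}\le(\Lambda/k)^k$. This holds for every $k\ge1$, so $\Delta_I\le e^{-K}$.

*Step 3: merging intervals.* Let $I$ be the union of adjacent intervals $I_1,I_2$, and abbreviate their subscripts to 1 and 2. Since $\Pi_I$ is a sublist of $(\Pi_1,\Pi_2)$, equation (7) gives

$$R_I=E[R_1R_2\mid\Pi_I,S],\qquad E[Y_1Y_2\mid\Pi_I,S]=E[Z_1^{\le K}Z_2^{\le K}\mid\Pi_I,S].$$

The difference $Z_1^{\le K}Z_2^{\le K}-Z_I^{\le K}$ is a subsum of the terms of $Z_I$ of degrees $K+1,\dots,2K$. By (8) and (9),

$$\Delta_I\le E|R_1R_2-Y_1Y_2|+e^{-K}=2E(Y_1Y_2-R_1R_2)_++e^{-K}.$$

The equality holds because both products have mean one. It spares us from bounding the likelihood ratios $R_a$ from above.

Put $U=25A^2$ and $Y_*=\max\{|Y_1|,|Y_2|\}$. On $\{Y_*\le U\}$, we claim that

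$$(Y_1Y_2-R_1R_2)_+\le U\big(|Y_1-R_1|+|Y_2-R_2|\big).$$

If both $Y_a$ are nonnegative, replace each $R_a$ by $\min\{R_a,Y_a\}$ and telescope. If both are negative, use $|Y_1|\le|Y_1-R_1|$. In the remaining case, the left side vanishes.

On $\{Y_*>U\}$, the left side is at most $Y_*^2$, and $E[Y_*^2I\{Y_*>U\}]\le2A^pU^{2-p}$. Hence

$$\Delta_I\le2U(\Delta_1+\Delta_2)+4A^pU^{2-p}+e^{-K}.$$

Apply this inequality along a binary partition of $I_0=\{1,\dots,m\}$ of depth $h$. Since $p=2h+4$ and $K\ge h\log(5U)+5$,

$$\Delta_{I_0}\le(5U)^h\big(4A^pU^{2-p}+e^{-K}\big)\le4\cdot5^h\,25^{-h-2}+e^{-5}<0.02.$$

*Step 4: the success probability.* The event $\mathcal A=\{|\widehat S\cap S|\ge7s/8\}$ is determined by $(\Pi_{I_0},S)$. Under the reference law, the overlap is binomial with parameters $s$ and $1/g\le1/2$. Hoeffding's inequality gives $P_0(\mathcal A)\le e^{-s/4}$. The probability of $\mathcal A$ in the experiment of the lemma is therefore

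$$E[R_{I_0}I\{\mathcal A\}]\le\Delta_{I_0}+\|Y_{I_0}\|_2\,e^{-s/8}\le0.02+2e^{\Lambda-s/8}\le0.1.\qquad\square$$

**Proof of the lower bound in Theorem 1.** Given $\widehat\theta$, form $\widehat S$ by taking the first index of $\operatorname{supp}\widehat\theta$ in each group, or the first index of the group if there is none. If $\mathcal E(\widehat\theta)<c\alpha/\xi^2$, Lemma A2 shows that the support misses at most $s/16$ elements of $S$. It then contains at most $s/16$ other indices, so $|\widehat S\cap S|\ge7s/8$.

By Lemma A6 and (6), there is thus an $S$ for which, with $P_S$-probability at least $0.9$,

$$\mathcal E(\widehat\theta)\ge\frac{c\alpha}{\xi^2}\ge\frac{c}{L^{11/2}}\sqrt{\frac{s}{n+B/d+s}}.$$

Any protocol can also be simulated by one machine holding all the data. Applying the same bound with $(m,n,B)=(1,N,0)$ covers the case $n+B/d>N$. Remark 1 transfers the result to total cost. □

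## Appendix B. Proof of Theorem 2

Constants in this appendix may depend on $s$ and $\rho$.

### *B.1. The Upper Bound*

With probability at least $0.99$, all entries of all observations are bounded by $C\sqrt L$. For large $C$, the Cauchy–Schwarz inequality shows that conditioning an observation on this bound changes the risk by at most $1/N$, uniformly on $\Theta_s$. The conditioned losses are bounded by $L^C$ and are $L^C$-Lipschitz on each support. Hoeffding's inequality on a net of size $e^{CL}$ then shows that a $C/N$-approximate empirical minimizer based on $N'$ observations has excess risk at most $L^C/\sqrt{N'}$, with probability at least $3/4$.

Algorithm 1 achieves $N'\ge c\min\{N,n+B/d\}/L$. Alternatively, any set of machines can compute an approximate minimizer of their pooled loss using $Cd^qL^2$ bits each.

* If $q=\deg\rho$, each machine sends the $O(d^q)$ rounded coefficients of its empirical loss, which is a polynomial in $\theta$.
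* If $q=s$, the machines run the center-of-gravity method [25] on each of the $\binom ds$ supports. In fixed dimension it needs $O(L)$ evaluations of the loss and a subgradient, each sent with $O(L)$ bits. A subgradient error of size $\delta$ discards only points whose value is at least the current value minus $2\delta$, so rounding is harmless.

This achieves $N'\ge c\min\{N,n+nB/d^q\}/L^2$. The better of the two procedures gives the upper bound.

### *B.2. The Lower Bound*

*Step 1: the distributions.* Use $P_0$ and the first $q$ groups from Appendix A.2, whose size $g$ is now of order $d$. Choose $l$ uniformly from the first group. Let $J$ contain one uniformly chosen index from each of the other $q-1$ groups, and put $S=\{l\}\cup J$. For $\alpha\le1/4$ and a function $\gamma$ with values $\pm1$, define

$$\frac{dP_S}{dP_0}=1+\alpha\,\gamma(\epsilon)\,\Psi_S,\qquad \Psi_S=\sin(w_l)\prod_{j\in J}\operatorname{sgn}(w_j).$$

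To choose $\gamma$, extend $S$ to an $s$-element set $S'\subset\{2s+1,\dots,d\}$ and let

$$G(e)=E_0\big[\rho\big(e-x^{\mathrm T}(u_{S'}-\theta_0)\big)\Psi_S\big].$$

By symmetry, $G$ does not depend on $S$ or $S'$. By (2), it is real analytic and equals $\rho*\mu$ for a Schwartz function $\mu$. For standard normal $w$,

$$E[e^{\mathrm itw}\sin w]=\mathrm ie^{-(1+t^2)/2}\sinh t,\qquad E[e^{\mathrm itw}\operatorname{sgn}w]=\mathrm i\sqrt{2/\pi}\,e^{-t^2/2}\int_0^te^{v^2/2}dv.$$

Hence the only real zero of the Fourier transform of $\mu$ is the origin, where it has order exactly $q$. There are two cases.

If $G$ is nonconstant, then $G(\epsilon)$ has no atoms. On each of the two half-lines, set $\gamma=-1$ where $G$ exceeds the conditional median of $G(\epsilon)$ on that half-line, and $\gamma=1$ elsewhere. Then $\gamma f_0$ integrates to zero on both half-lines, so the design and the conditional quantile are unchanged.

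If $G$ is constant, the Fourier transform of the tempered distribution $\rho$ is supported at the origin, so $\rho$ is a polynomial. Convolution with $\mu$ lowers its degree by exactly $q$. Since $\deg\rho\ge q$, we get $q=\deg\rho\ge2$ and $G\ne0$. Take $\gamma\equiv-\operatorname{sgn}G$. Then $\epsilon$ remains independent of $x$ with density $f_0$. The marginal law of each $x_j$ is unchanged because $q\ge2$.

In both cases, $E_0[\gamma(\epsilon)G(\epsilon)]=-c<0$, and $P_S\in\mathcal P$ by Lemma A1. The risk of $u_{S'}$ under $P_S$ is $\mathcal L_0(u_{S'})-c\alpha$. If $\operatorname{supp}\theta$ omits an element of $S$, integrating over that coordinate shows that the risk of $\theta$ is still $\mathcal L_0(\theta)$. Lemma A1(iii) gives

$$\mathcal E(\theta)\ge c\alpha\qquad\text{whenever }\theta\in\Theta_s\text{ and }S\not\subset\operatorname{supp}\theta. \tag{10}$$

*Step 2: reduction to one machine.* Fix the seed and append $\operatorname{supp}\widehat\theta$ to the transcript $\Pi$, which now has at most $B+d$ bits. Let $W_j$ collect the $w$-coordinates of the first group on machine $j$. Condition on all the other underlying variables, namely the errors, the first $2s$ predictors and the remaining $w$-coordinates. Their law is the same under $P_0$ and $P_S$, because $E\sin w_l=0$.

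Under $P_S$, the $W_j$ are conditionally independent. Their densities relative to the standard Gaussian law are

$$Z_{j,l,J}=\prod_{i\text{ on machine }j}(1+\alpha\,a_{iJ}\sin w_{il}),\qquad a_{iJ}=\gamma(\epsilon_i)\prod_{k\in J}\operatorname{sgn}(w_{ik}).$$

The vectors $(a_{iJ})_J$ are independent over $i$, have identity second-moment matrix, and have squared norm $g^{q-1}$. By the matrix Chernoff bound, with probability at least $0.99$ every machine satisfies

$$E_J\Big(\sum_ia_{iJ}v_i\Big)^2\le\kappa\|v\|^2\quad\text{for all }v\in\mathbb R^n,\qquad \kappa=C\Big(L+\frac n{g^{q-1}}\Big). \tag{11}$$

Fix values of the conditioning variables for which (11) holds.

Let $\mathsf P_0$ and $\mathsf P_S$ be the conditional laws of $\Pi$ under $P_0$ and $P_S$. Let $\mathsf P_{S,j}$ be its law when only machine $j$ is perturbed. For public-board protocols with independent inputs, Jayram's inequality [18] (see also [8]) states that the Hellinger distance $\mathsf h$ satisfies

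$$\mathsf h^2(\mathsf P_0,\mathsf P_S)\le C\sum_{j=1}^m\mathsf h^2(\mathsf P_0,\mathsf P_{S,j}), \tag{12}$$

with an absolute constant $C$.

*Step 3: the contribution of one machine.* For a small constant $c_1$, choose

$$\alpha^2=\frac{c_1}{L\,(n+B/d+nB/d^q)}.$$

Write $Z=Z_{j,l,J}$ and $\bar Z=\min\{Z,2\}$. We have $E_0Z^2\le e^{n\alpha^2}$ and $\log Z\le\alpha\sum_ia_{iJ}\sin w_{il}$. Since $n\alpha^2\le c_1/L$, Hoeffding's inequality and the Cauchy–Schwarz inequality give $E_0(Z-\bar Z)\le1/(Nd)$.

Apply the inequality $(\sqrt r-1)^2\le2(r-\bar r)+2(\bar r-1)^2$, valid for $r\ge\bar r\ge0$, to the conditional expectations of $Z$ and $\bar Z$ given $\Pi$. This yields

$$\mathsf h^2(\mathsf P_0,\mathsf P_{S,j})\le C\operatorname{Var}_0\big(E_0[\bar Z_{j,l,J}\mid\Pi]\big)+\frac C{Nd}. \tag{13}$$

Because $a_{iJ}=\pm1$,

$$\log Z_{j,l,J}=\sum_ia_{iJ}\operatorname{artanh}(\alpha\sin w_{il})+\frac12\sum_i\log(1-\alpha^2\sin^2w_{il}).$$

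Moreover, $\bar Z$ is a 2-Lipschitz function of $\log Z$, and different values of $l$ involve different columns of $W_j$. Give arrays indexed by $(l,J)$ the Hilbert norm $\|v\|^2=\sum_lE_Jv_{l,J}^2$. By (11), the map $\Phi(W_j)=(\bar Z_{j,l,J})_{l,J}$ is Lipschitz with constant $C(\alpha\sqrt\kappa+\alpha^2\sqrt n)\le C\alpha\sqrt\kappa$.

By Gaussian concentration, every unit projection of $\Phi-E_0\Phi$ is sub-Gaussian with variance proxy $C\alpha^2\kappa$. For each transcript $z$, apply the variational formula for relative entropy in the direction of the conditional mean. We obtain

$$\|E_0[\Phi\mid\Pi=z]-E_0\Phi\|^2\le C\alpha^2\kappa\,\mathrm{KL}\big(P_{W_j\mid\Pi=z}\,\|\,P_{W_j}\big).$$

Averaging over $z$ gives

$$\sum_lE_J\operatorname{Var}_0\big(E_0[\bar Z_{j,l,J}\mid\Pi]\big)\le C\alpha^2\kappa\,I_0(W_j;\Pi), \tag{14}$$

where $I_0$ denotes mutual information under the conditional reference law.

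*Step 4: conclusion.* The $W_j$ are independent, so $\sum_jI_0(W_j;\Pi)\le B+d$. Combining (12)–(14),

$$E_S\,\mathsf h^2(\mathsf P_0,\mathsf P_S)\le\frac{C\alpha^2\kappa(B+d)}{g}+\frac Cd\le Cc_1+\frac Cd.$$

For small $c_1$ and large $d$, the average total variation distance is therefore at most $0.1$. Under $P_0$, the output is independent of $S$, and its support contains $S$ with probability at most $s/g$. Allowing for the failure of (11), the average probability of this event under $P_S$ is at most $s/g+0.11<3/4$.

By (10), $\mathcal R^{\rm t}(B)\ge c\alpha$. The case $N_{B,q}=N$ follows by taking $(m,n,B)=(1,N,0)$, as before. □
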